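# The Worst-Case Adaptivity Gap of Bayesian Optimization with Stereographic Functions Is $2/\sqrt{\pi}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization chooses each query in the light of earlier responses. For stereographic functions, which are linear on the unit sphere, this was recently shown to gain nothing under a certain squared terminal score. The usual score is the function value itself, and we ask what adaptivity is worth once the square is removed. The answer is a factor of $2/\sqrt\pi\approx1.128$. For every dimension, Gaussian prior, noise level and number of queries, some schedule fixed in advance earns at least $\sqrt\pi/2$ of the Bayes-optimal expected value. No larger fraction can be guaranteed in any dimension $n\ge2$. The schedule is water-filling with one principal direction discounted, and the discount is needed: ordinary water-filling guarantees exactly $\sqrt{2/\pi}$. The extremal adaptive policy always queries at right angles to its current guess of the peak. The same argument gives a sharp comparison between martingales and Gaussian vectors, which extends the bound to approximate designs with general query sets and prices.

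## 1 Introduction

A sequential experiment is harder to plan and slower to run than a batch, so one would like to know what it gains. Anonymous (2027) gives a model in which it gains nothing. The unknown function is $m\mapsto m^\top z$ on the unit sphere, the prior on $z$ is Gaussian, and the terminal reward is a quadratic form in the posterior mean $\mu$. The optimal queries are then found by water-filling, before any response is seen.

A learner who is paid the function value at its final query receives $\|\mu\|$ in conditional expectation. This is a concave function of $\|\mu\|^2$, so the learner wants $\|\mu\|^2$ to be both large and predictable. Under a fixed schedule $\mu$ is Gaussian, and its length must fluctuate. An adaptive policy can suppress the fluctuation by moving $\mu$ sideways. We determine the largest possible benefit.

Jensen's inequality and the solution of the squared problem bound the ratio of adaptive to fixed value by $\sqrt{\pi/2}\approx1.253$. That bound charges the fixed schedule for moving along a single line, while crediting the adaptive policy with a deterministic length, which takes two dimensions. The sharp constant comes from quantifying this conflict. We show the following:

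- **Adaptivity is worth at most a factor $2/\sqrt\pi$** (Section 4). The prior mean and covariance are arbitrary, and there may be fewer queries than dimensions.
- **Tilted water-filling attains the guarantee** (Sections 4.3 and 4.4). Its information matrix takes one eigendecomposition and one scalar root to compute.
- **The bound is a martingale inequality** (Section 4.5). It holds whenever the quadratic variation is confined to a convex set of matrices.
- **The constant is sharp** (Section 5). The same instances show that ordinary water-filling can lose the full factor $\sqrt{\pi/2}$.

## 2 Related Work

**Bayesian optimization on the sphere.** Linear models in stereographic features are competitive surrogates in high dimensions (Doumont et al., 2026a), and recent work studies their acquisition functions (Doumont et al., 2026b; Wycoff, 2026). Our starting point is Anonymous (2027), from which we take the model and the characterization of realizable designs. That paper remarks that non-quadratic rewards restore the value of adaptivity, but does not measure it.

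**The value of adaptivity.** Adaptivity does not help in linear estimation under Gaussian measures (Wasilkowski & Woźniakowski, 1984). For finding a near-best arm on the Euclidean ball, Maiti et al. (2026) show that fixed designs attain the minimax sample complexity up to constants. They also construct other action sets with polynomial separations. We compare expected rewards at the same prior and budget, which is the adaptivity gap in the sense of Dean et al. (2008), and find its exact worst case.

**Controlled martingales.** A martingale moving at right angles to its position can have a deterministic radius. This *tangential motion* appears in Fernholz et al. (2018) and Larsson & Ruf (2021), and Cox & Robinson (2023) determine when it is optimal for radially symmetric costs. Our extremal policy is a discrete version of it. Our upper bound must work without radial symmetry. It follows Burkholder's method of exhibiting a special function (see Osękowski, 2012), with a function that we have not seen before.

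**Experimental design.** Minimizing a weighted posterior variance is classical (Chaloner, 1984), as is weighted water-filling (Sampath et al., 2001). We show how to choose the weights so that this quadratic criterion certifies a non-quadratic reward against all adaptive policies.

## 3 Problem Setup

**Notation.** We write $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms, $\preceq$ for the Loewner order, and $x_+=\max(x,0)$. The quadratic variation matrix of a continuous martingale $X$ is $\langle X\rangle$. With $g$ a standard Gaussian vector,
$$\Phi(\mu,S):=\mathbb E\|\mu+S^{1/2}g\|.$$

### 3.1 Stereographic functions and the terminal score

Let $n\ge2$. A stereographic function is $f(\theta)=\phi(\theta)^\top z$, where
$$\phi(\theta)=\frac{(\|\theta\|^2-1,\ 2\theta)}{\|\theta\|^2+1}$$
maps $\mathbb R^{n-1}$ onto the unit sphere of $\mathbb R^n$ minus a pole. We work on the whole sphere. A query at the pole can be replaced by its antipode, and omitting one point does not change a supremum of $f$.

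The prior on $z$ is Gaussian with mean $\mu^{(0)}$ and covariance $\Sigma\succ0$. A policy chooses unit vectors $m^{(1)},\dots,m^{(T)}$, each as a possibly randomized function of the past. It observes each $m^{(t)\top}z$ with independent Gaussian noise of variance $\sigma^2>0$. It then names a unit vector $\hat m$ and receives $\hat m^\top z$. The best $\hat m$ points along the posterior mean $\mu^{(T)}$, so the optimal value is
$$V_{\rm ad}:=\sup_{\text{policies}}\mathbb E\|\mu^{(T)}\|.$$
Let $V_{\rm fix}$ be the same supremum over schedules fixed in advance.

### 3.2 Bayesian updates

Write $\Sigma^{(t)}$ for the posterior covariance. Then
$$\mu^{(t)}=\mu^{(t-1)}+v^{(t)}\varepsilon^{(t)},\qquad v^{(t)}=\frac{\Sigma^{(t-1)}m^{(t)}}{\sqrt{\sigma^2+m^{(t)\top}\Sigma^{(t-1)}m^{(t)}}},\tag{1}$$
where $\varepsilon^{(t)}$ is standard normal and independent of the past. Also $v^{(t)}v^{(t)\top}=\Sigma^{(t-1)}-\Sigma^{(t)}$. In terms of the *information matrix* $M=\sum_tm^{(t)}m^{(t)\top}$,
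$$\sum_tv^{(t)}v^{(t)\top}=S(M):=\Sigma-(\Sigma^{-1}+M/\sigma^2)^{-1}.$$

A fixed schedule therefore has value $\Phi(\mu^{(0)},S(M))$. For an adaptive policy, realize the $\varepsilon^{(t)}$ as increments of a Brownian motion. Then $\mu^{(T)}$ is the endpoint of a continuous martingale $X$ with $X_0=\mu^{(0)}$ and $\langle X\rangle_T=S(M)$, where $M$ is now random.

Call $M$ *realizable* if it is the information matrix of $T$ unit vectors. By the Schur–Horn theorem, this holds exactly when $M\succeq0$, $\operatorname{tr}M=T$ and $\operatorname{rank}M\le T$ (Anonymous, 2027, Lemma 3).

## 4 The Adaptivity Gap

**Theorem 1.** *For every $n\ge2$, $T\ge1$, $\sigma>0$, $\mu^{(0)}$ and $\Sigma\succ0$,*
$$V_{\rm ad}\le\frac2{\sqrt\pi}\,V_{\rm fix}.$$
*For each $n\ge2$ the constant is the best possible.*

We bound every policy from above using a weighted trace of its quadratic variation. We then bound a Gaussian norm from below, and choose the weights so that the two bounds meet.

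### 4.1 An upper bound on every policy

For a unit vector $u$ and a *tilt* $\eta\in[0,1)$, put
$$A:=(1+\eta)I-2\eta\,uu^\top,\qquad K:=\frac{1+\eta}{1-\eta}.$$
Variance along $u$ is charged at rate $1-\eta$, and variance across $u$ at rate $1+\eta$. We prove the following in Appendix B.1.

**Proposition 2 (Martingale bound).** *Let $0<\eta<1$, let $X$ be a continuous martingale with deterministic $X_0$, and let $0\le\omega\le(u^\top X_0)^2$. Suppose that for a constant $b>0$, almost surely,*
$$\operatorname{tr}(A\langle X\rangle_T)+(1-\eta)\omega+(1+\eta)(\|X_0\|^2-\omega)\le b.\tag{2}$$
*Then*
$$\mathbb E\|X_T\|\le\frac1{1-\eta^2}\sqrt{\frac{\eta\,b}{\operatorname{artanh}\eta}}\ \left[1+\frac5{36}\Big(\frac{(1-\eta)\omega}{b}\Big)^3\right].$$

When $X_0=0$ the bound is $\sqrt b\,(1+O(\eta^2))$, whereas second moments give only $\sqrt{b/(1-\eta)}$. A cheaper direction thus brings no first-order gain. A martingale that favours it loses control of its length.

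### 4.2 A lower bound on fixed designs

From now on $0\le\eta\le3/8$. With $\vartheta$ a uniform angle, set
$$k:=\frac{8\eta}3,\qquad c_1:=\frac{1+k}2,\qquad c_2:=\frac{1-k}2,\qquad h(k):=\mathbb E\sqrt{1+k\cos2\vartheta}\ \le1.$$
In polar coordinates, $\Phi(0,\operatorname{diag}(c_1,c_2))=\frac{\sqrt\pi}2h(k)$. The next lemma, proved in Appendix B.2, matches this planar Gaussian to Proposition 2.

**Lemma 3.** *For $0<\eta\le3/8$,*
$$\frac1{1-\eta^2}\sqrt{\frac{\eta(1-\eta k)}{\operatorname{artanh}\eta}}\le h(k).$$

Since $1-\eta\le1-\eta k$ and $h\le1$, it follows that
$$\text{(2) with }b=1-\eta k\quad\Longrightarrow\quad\mathbb E\|X_T\|\le h(k)+\tfrac5{36}\omega^3.\tag{3}$$

The term $\omega^3$ is what a nonzero prior mean can add for an adaptive policy. A fixed design also benefits from the mean, because a deterministic component steadies the length of a Gaussian vector. To express this, let
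$$H_Y(\lambda):=-2\log\mathbb E\,e^{-\lambda\|Y\|^2/2},\qquad\psi(x):=x-1-\log x.$$

**Lemma 4.** *Let $0\le\omega\le c_1$, and write $P_i=1+\lambda c_i$ and $v=\lambda\omega/P_1$. Suppose a random vector $Y$ satisfies, for all $\lambda>0$,*
$$H_Y(\lambda)\ge\log(P_1P_2)+\psi\Big(\frac1{1-v}\Big)-\psi\Big(1-\frac{5v}8\Big).\tag{4}$$
*Then $\frac2{\sqrt\pi}\mathbb E\|Y\|\ge h(k)+\frac5{36}\omega^3$.*

The proof is in Appendix B.3. It remains to find one tilt and one design for which both (3) and (4) apply.

### 4.3 Tilted water-filling

A single query cannot be adaptive, so let $T\ge2$. Choose coordinates in which $\Sigma=\operatorname{diag}(\gamma_1,\dots,\gamma_n)$ with $\gamma_1\ge\dots\ge\gamma_n$, and take $u=e_1$. Then $A$ is diagonal, with $a_1=1-\eta$ and $a_j=1+\eta$ for $j\ge2$.

Put $N=\min(n,T)$ and define $M_\eta=\operatorname{diag}(d)$ by
$$d_j=\sigma^2\Big(\frac{\sqrt{a_j}}\tau-\frac1{\gamma_j}\Big)_+\quad(j\le N),\qquad d_j=0\quad(j>N),\tag{5}$$
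where $\tau>0$ is the unique number with $\sum_jd_j=T$. This matrix is realizable and continuous in $\eta$. We have $S(M_\eta)=\operatorname{diag}(s)$, with $s_j=(\gamma_j-\tau/\sqrt{a_j})_+$ for $j\le N$ and $s_j=0$ otherwise. The case $\eta=0$ is ordinary water-filling.

**Proposition 5.** *If $s_1\ge Ks_2$, then $M_\eta$ maximizes $\operatorname{tr}(AS(M))$ over all realizable $M$.*

The hypothesis holds automatically at $\eta=0$. It ensures that the discounted direction keeps its place among the $N$ directions that can be measured. The proof is in Appendix B.4.

### 4.4 Choosing the tilt

Under $M_\eta$, the second moment of the posterior mean across $e_1$, and its total second moment, are
$$r:=\sum_{j\ge2}\big(s_j+(\mu^{(0)}_j)^2\big),\qquad\Theta:=s_1+(\mu^{(0)}_1)^2+r.$$
If $s_1\le r$ at $\eta=0$, take $\eta^\star=0$. Otherwise take any $\eta^\star\in(0,3/8]$ at which
$$r=\min\{c_2\Theta,\ s_1/K\}.\tag{6}$$
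Such a root exists by continuity: the left side is smaller at $\eta=0$, and the right side vanishes at $\eta=3/8$.

**Proposition 6.** *The design $M_{\eta^\star}$ has value at least $\frac{\sqrt\pi}2V_{\rm ad}$.*

Appendix B.5 proves this, and with it the inequality in Theorem 1.

**Interpreting the design.** When no direction dominates, ordinary water-filling is good enough. When one does, the tilt moves information to the other directions, giving up some of $\mathbb E\|\mu^{(T)}\|^2$ to reduce its fluctuation. The first term in (6) matches the resulting imbalance to the tilt. The second stops the tilt before the rank constraint can interfere.

### 4.5 Other query sets and prices

For convex constraints, a fixed-point argument replaces water-filling (Appendix B.6).

**Theorem 7.** *Let $\mathcal S$ be a compact convex set of positive semi-definite matrices. If $X$ is a continuous martingale with deterministic $X_0$, and $\langle X\rangle_T\in\mathcal S$ almost surely, then*
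$$\mathbb E\|X_T\|\le\frac2{\sqrt\pi}\max_{S\in\mathcal S}\Phi(X_0,S).$$

**Corollary 8.** *Let queries come from a compact subset of $\mathbb R^n$, with a continuous positive price $\kappa(m)$ and a total budget $B$. Let*
$$\mathcal M=\Big\{\int mm^\top d\xi:\ \xi\text{ a nonnegative measure},\ \int\kappa\,d\xi\le B\Big\}$$
*be the set of approximate designs. For every matrix $R$ and every policy that respects the budget, the final posterior mean $\mu$ satisfies*
$$\mathbb E\|R\mu\|\le\frac2{\sqrt\pi}\max_{M\in\mathcal M}\Phi\big(R\mu^{(0)},RS(M)R^\top\big).$$

The score $\|R\mu\|$ corresponds to choosing the final query from a centred ellipsoid. No commutation between prior, price and score is needed.

## 5 The Extremal Instances

**Instances and policy.** Fix $n,T\ge2$. For $\sigma^2>T$, take $\mu^{(0)}=0$ and
$$\Sigma=\operatorname{diag}\big((1-T/\sigma^2)^{-1},\,1,\,1/\sigma,\dots,1/\sigma\big).$$
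For large $\sigma$, two nearly equal directions matter and each response is weak. The *orthogonal policy* always queries a unit vector in $\operatorname{span}(e_1,e_2)$ that is perpendicular to the current posterior mean.

Write $V_{\rm wf}$ for the value of ordinary water-filling, and $\chi_T$ for the length of a standard Gaussian vector in $\mathbb R^T$.

**Proposition 9.** *On these instances, as $\sigma\to\infty$,*
$$\liminf\sigma V_{\rm ad}\ge\mathbb E\chi_T,\qquad\sigma V_{\rm fix}\to\frac{\sqrt{\pi T}}2,\qquad\sigma V_{\rm wf}\to\sqrt{\frac{2T}\pi}.$$
*On every instance with $T\ge2$, $V_{\rm wf}\ge\sqrt{2/\pi}\,V_{\rm ad}$.*

**Results.** The proof is in Appendix B.7. Since $\mathbb E\chi_T/\sqrt T\to1$, the constant in Theorem 1 is sharp, and the worst-case guarantee of ordinary water-filling is exactly $\sqrt{2/\pi}$. Three queries already give a strict gap, with ratio $2\,\mathbb E\chi_3/\sqrt{3\pi}\approx1.04$. Ten queries give about $1.10$.

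For $T\ge n$, approximate designs on the sphere do no better than realizable ones. Hence Theorem 7 and Corollary 8 are sharp too.

## 6 Discussion

**Why the worst case is planar.** With one important direction there is no room to move sideways. With many, a Gaussian vector already has nearly constant length. Two directions are enough for an adaptive policy to control the length and too few for averaging to do so. The constant is the ratio of the $L^2$ and $L^1$ norms of a standard planar Gaussian.

**The expensive direction.** Anonymous (2027) prices a query at $\kappa+(m^\top c)^2$, with $c$ an eigenvector of the prior, and rewards the component $\mu_\perp$ orthogonal to $c$. For $n\ge3$, Theorem 1 also holds for the score $\|\mu_\perp\|$ in that model, with exact designs. Take $T=\lfloor B/\kappa\rfloor$ and run (5) on $c^\perp$. Appendix B.4 applies unchanged with weight zero on $c$, and the remaining argument applies to the martingale $\mu_\perp$.

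**Limitations.** The guarantee concerns expected value and does not give the same ratio for simple regret. We determine the worst-case gap, not the optimal adaptive policy on each instance. For general query sets, Corollary 8 compares with approximate designs, and rounding these may lose more.

## A Facts Used in the Proofs

For any random vector $Y$, the integral representation of the square root gives
$$\mathbb E\|Y\|=\frac1{\sqrt{2\pi}}\int_0^\infty\big(1-e^{-H_Y(\lambda)/2}\big)\lambda^{-3/2}\,d\lambda.\tag{7}$$
If $Y$ is Gaussian with mean $\mu$ and covariance $S$, then
$$H_Y(\lambda)=\log\det(I+\lambda S)+\lambda\mu^\top(I+\lambda S)^{-1}\mu\ \ge\ \log(1+\lambda\,\mathbb E\|Y\|^2).\tag{8}$$
For the inequality, diagonalize $S$, apply $x\ge\log(1+x)$ to each mean term, and use $\prod_j(1+x_j)\ge1+\sum_jx_j$.

We also use two standard theorems.

- *Eckart–Young.* If $E$ is diagonal and $\operatorname{rank}Q\le N$, then $2\operatorname{tr}(QE)-\|Q\|_F^2$ is at most the sum of the $N$ largest squared entries of $E$.
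- *Hartman & Stampacchia (1966).* If $\mathcal A$ is a continuous vector field on a nonempty compact convex set in a Euclidean space, then some point $x^\star$ of the set satisfies $\langle\mathcal A(x^\star),x-x^\star\rangle\le0$ for all $x$ in the set.

## B Proofs

### B.1 Proof of Proposition 2

*Step 1 (the special function).* Put $\ell=\operatorname{artanh}\eta$ and $L=2\ell=\log K$. For $\rho\in[0,L]$, $x\in\mathbb R$ and a vector $y$, let $U(\rho,x,y)$ be the nonnegative root of
$$(e^\rho-1)U^2+\frac{2(K-e^\rho)}{\sqrt K}(U-\cosh\ell)=e^\rho x^2+\|y\|^2.\tag{9}$$
We pad $y$ with zeros so that its dimension is at least two.

The left side of (9) is nonpositive at $U=0$, and is strictly increasing and unbounded on $U\ge0$. Thus $U$ is well defined, continuous, and increasing in the right side. For $\rho<L$ the derivative $J$ of the left side in $U$ is positive, so $U$ is smooth there.

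Since $2\cosh\ell=\sqrt K+1/\sqrt K$, expanding shows that (9) is the equation $e^\rho G-F=0$, where
$$F=1+(U-\sqrt K)^2+\|y\|^2,\qquad G=1+(U-1/\sqrt K)^2-x^2.$$

*Step 2 (a differential inequality).* Let $\rho<L$, and let dots denote derivatives along a unit vector $(w_x,w_y)$ in the space variables. Set
$$\alpha=\dot U^2+\|w_y\|^2,\qquad\beta=\dot U^2-w_x^2,$$
so that $\alpha-\beta=1$. Differentiating $e^\rho G=F$ gives
$$e^\rho\dot G=\dot F,\qquad\tfrac12J\ddot U=\alpha-e^\rho\beta,\qquad J\,\partial_\rho U=-F.$$
Cauchy–Schwarz gives $\dot F^2/4\le(F-1)\alpha$. For $G$ the inequality is reversed, because
$$\dot G^2/4-(G-1)\beta=\big((U-1/\sqrt K)w_x-x\dot U\big)^2\ge0.$$
Writing $F=F\alpha-e^\rho G\beta$, we obtain
$$J\big(\partial_\rho U+\tfrac12\ddot U\big)=e^\rho(G-1)\beta-(F-1)\alpha\le\tfrac14(e^{-\rho}-1)\dot F^2\le0.\tag{10}$$

Taking $w_x=0$ and $w_y\perp y$ in (10) gives $\partial_\rho U+\partial U/\partial\|y\|^2\le0$. Hence $U$ decreases in $\rho$, and does not increase when $\rho$ and $\|y\|^2$ are raised by the same amount.

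*Step 3 (a supermartingale).* By increasing $b$ and passing to the limit, we may assume that (2) is strict. Define
$$x_t=\sqrt{(1-\eta)L/b}\;u^\top X_t,\qquad y_t=\sqrt{(1+\eta)L/b}\;(I-uu^\top)X_t,$$
$$\xi=(1-\eta)L\omega/b,\qquad\zeta=(1+\eta)L(\|X_0\|^2-\omega)/b.$$
By (2), the clock $\rho_t=\xi+\zeta+\langle x\rangle_t+\operatorname{tr}\langle y\rangle_t$ stays below $L$. Itô's formula and (10) show that $U(\rho_t,x_t,y_t)$ is a nonnegative local supermartingale, and hence a supermartingale. Therefore
$$\mathbb E\,U(L,x_T,y_T)\le U(\rho_0,x_0,y_0).$$

For some $\delta\ge0$ we have $x_0^2=\xi+\delta$ and $\|y_0\|^2=\zeta-K\delta$. It follows that $e^{\rho_0}x_0^2+\|y_0\|^2\le e^{\rho_0}\xi+\zeta$. The monotonicity from Steps 1 and 2 then gives $U(\rho_0,x_0,y_0)\le U(\xi,\sqrt\xi,0)$. Solving (9) at $\rho=L$, we conclude that
$$\sqrt{\frac{(1-\eta^2)\ell}{\eta b}}\ \mathbb E\|X_T\|\le U(\xi,\sqrt\xi,0).\tag{11}$$

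*Step 4 (the initial value).* Write $U(\xi,\sqrt\xi,0)=(1+\Delta)\cosh\ell$ and $a=\xi/2\le\ell$. Substitute in (9), use $(1+\Delta)^2\ge1+2\Delta$, and divide by $e^\xi+1$. This gives
$$\Delta\sinh2\ell\le a(1+\tanh a)-\tanh a\,\cosh^2\ell.$$
Now use $a\le(1+a^2/3)\tanh a$, followed by $p-q\le p^2/(4q)$ and $\tanh a\le a$:
$$\Delta\sinh2\ell\le\tanh a\,\big[a(1+a/3)-\sinh^2\ell\big]\le\frac{a^3(1+\ell/3)^2}{4\sinh^2\ell}.$$
We have $\sinh^3\ell\cosh\ell\ge\ell^3(1+\ell^2)$ and $(1+\ell/3)^2\le\frac{10}9(1+\ell^2)$. Hence $\Delta\le\frac5{36}(a/\ell)^3$. Finally, $a/\ell=(1-\eta)\omega/b$ and $\cosh\ell=(1-\eta^2)^{-1/2}$, so (11) gives the claim. □

### B.2 Proof of Lemma 3

Put $x=\eta^2\le9/64<1/7$. The binomial series gives $1-h(k)=k^2/16+\cdots$, a series in $k^2$ with positive coefficients. Thus $(1-h)/x$ is convex in $x$. Its value at $0$ is $4/9$. Since $h(1)=2\sqrt2/\pi>0.9003$, its value at $9/64$ is less than $0.71<\frac49+\frac{17}{64}$. By convexity,
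$$h\ge1-\tfrac49x-\tfrac{17}9x^2>0.$$
Consequently
$$\begin{aligned}81(1-x)^2h^2&\ge(9-13x-13x^2+17x^3)^2\\&=81-234x-65x^2+644x^3-273x^4-442x^5+289x^6\\&\ge81-234x-65x^2+595x^3,\end{aligned}$$
where the last step uses $273x+442x^2<49$. Multiplying by $\operatorname{artanh}\eta/\eta\ge1+x/3$ gives
$$81(1-x)^2h^2\,\frac{\operatorname{artanh}\eta}\eta\ge81-216x+x(9-143x+573x^2).$$
The last quadratic is positive, since $143^2=20449<20628=4\cdot9\cdot573$. As $81-216x=81(1-\eta k)$, the lemma follows. □

### B.3 Proof of Lemma 4

*The gain in the Laplace transform.* Since $0\le v<1$,
$$\tfrac12\Big[\psi\Big(\frac1{1-v}\Big)-\psi\Big(1-\frac{5v}8\Big)\Big]=\sum_{j\ge2}b_jv^j,\qquad b_j=\frac{j-1-(5/8)^j}{2j}.$$
Here $b_2\ge0.15$, $b_3\ge0.29$, $b_4\ge0.35$, $b_5\ge0.39$, and $b_j\ge0.4$ for $j\ge6$. Using $v^2\ge v-1/4$ and then the AM–GM inequality,
$$\sum_{j=2}^5b_jv^j\ge0.15v^2+0.1925v^3+0.74v^4\ge(0.1925+2\sqrt{0.111})v^3\ge0.85v^3.$$
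Also $b_{3i}\ge0.85^i/i$ for $i\ge2$. The whole series is therefore at least $-\log(1-0.85v^3)$, and (4) yields
$$e^{-H_Y/2}\le(P_1P_2)^{-1/2}(1-0.85v^3).\tag{12}$$

*Integrating the gain.* Let $q=c_1\cos^2\vartheta+c_2\sin^2\vartheta$. Applied to a planar Gaussian, (7) reads
$$\frac1{\sqrt{2\pi}}\int_0^\infty\big(1-(P_1P_2)^{-1/2}\big)\lambda^{-3/2}d\lambda=\sqrt{\frac\pi2}\ \mathbb E\sqrt q.$$
This holds for all $c_1>0$ and $c_2\ge0$. Differentiating three times in $c_1$, under dominated convergence, gives
$$\frac1{\sqrt{2\pi}}\int_0^\infty\lambda^{3/2}P_1^{-7/2}P_2^{-1/2}d\lambda=\frac15\sqrt{\frac\pi2}\ \mathcal I,\qquad\mathcal I:=\mathbb E\big[q^{-5/2}\cos^6\vartheta\big].$$
By Hölder's inequality,
$$\tfrac12=\mathbb E\cos^2\vartheta\le\mathcal I^{2/9}(\mathbb Eq)^{5/9}(\mathbb E|\cos\vartheta|^3)^{2/9}.$$
Since $\mathbb Eq=1/2$ and $\mathbb E|\cos\vartheta|^3=4/(3\pi)$, we get $\mathcal I\ge3\pi/16$. Substituting (12) into (7) now gives
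$$\frac2{\sqrt\pi}\mathbb E\|Y\|\ge h(k)+0.85\cdot\frac{\sqrt2}5\cdot\frac{3\pi}{16}\,\omega^3.$$
The coefficient of $\omega^3$ exceeds $0.14>5/36$. □

### B.4 Proof of Proposition 5

Fix a schedule of at most $T$ queries and stack them as the rows of $C$. Its posterior mean is $\mu^{(0)}$ plus a matrix $D$ applied to the centred responses. With $W=A^{1/2}DC$, the weighted mean squared error is
$$\operatorname{tr}\big(A(\Sigma-S(M))\big)=\|(A^{1/2}-W)\Sigma^{1/2}\|_F^2+\sigma^2\|A^{1/2}D\|_F^2.$$
Define diagonal matrices $Z$ and $E$ by
$$Z_j=\min(1,\sqrt{a_j}\gamma_j/\tau),\qquad E_j=(\sqrt{a_j\gamma_j}-\tau/\sqrt{\gamma_j})_+,$$
so that $\Sigma A^{1/2}-\tau Z=\Sigma^{1/2}E$. Since $\|CZ\|_F^2\le T$,
$$2\tau\operatorname{tr}(WZ)\le\sigma^2\|A^{1/2}D\|_F^2+\tau^2T/\sigma^2.$$
Put $Q=W\Sigma^{1/2}$, which has rank at most $N$. Combining the displays gives
$$\operatorname{tr}(AS(M))\le\tau^2T/\sigma^2+2\operatorname{tr}(QE)-\|Q\|_F^2.$$

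We have $E_2\ge\dots\ge E_n$. For $j\le N$, substituting (5) gives
$$E_j^2=\frac{(a_js_j)^2}{a_js_j+\tau\sqrt{a_j}}=a_js_j-\frac{\tau^2d_j}{\sigma^2}.$$
The first expression, with $a_1s_1\ge a_2s_2$ and $a_1\le a_2$, shows that $E_1\ge E_2$. By Eckart–Young and the second expression,
$$\operatorname{tr}(AS(M))\le\frac{\tau^2T}{\sigma^2}+\sum_{j\le N}E_j^2=\sum_ja_js_j.\qquad\square$$

### B.5 Proof of Proposition 6

Work at $\eta=\eta^\star$, write $\mu=\mu^{(0)}$, and rescale $z$ and $\sigma$ so that $\Theta=1$. Let $Y$ be the posterior mean under $M_\eta$. It is Gaussian with mean $\mu$ and covariance $\operatorname{diag}(s)$.

*No tilt.* Suppose $\eta=0$, so that $s_1\le r$. Proposition 5, applied to each realized schedule, gives $\mathbb E\|\mu^{(T)}\|^2\le1$ for every policy. Hence $V_{\rm ad}\le1$.

Let $\nu$ be the sum over $j$ of Lebesgue measure on $[0,s_j]$ and an atom of mass $\mu_j^2$ at $s_j$. This is a probability measure on $[0,s_1]$, and by (8),
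$$H_Y(\lambda)=\int\frac\lambda{1+\lambda x}\,\nu(dx).$$
For $x<s_1$, the first coordinate contributes $x$ to $\nu[0,x]$, and the others contribute at least $\min(x,r)=x$. So $\nu$ is stochastically smaller than the uniform law on $[0,1/2]$, and $H_Y(\lambda)\ge2\log(1+\lambda/2)$. Lemma 4 with $k=\omega=0$ gives $\mathbb E\|Y\|\ge\sqrt\pi/2$.

*Positive tilt: the upper bound.* By (6), $r\le c_2$ and $Kr\le s_1$, with equality in at least one. Put $\omega=c_1-s_1$. Then $\omega\le1-r-s_1=\mu_1^2$. If $r=c_2$, then $\omega=\mu_1^2\ge0$. If $s_1=Kr$, then
$$\frac\omega{c_1}\ge1-\frac{Kc_2}{c_1}=\frac{2(k-\eta)}{(1-\eta)(1+k)}>0.\tag{13}$$

Since $s_1\ge Kr\ge Ks_2$, Proposition 5 applies to every realized schedule. For any policy, the left side of (2) is therefore at most
$$(1-\eta)(s_1+\omega)+(1+\eta)(r+\mu_1^2-\omega)=(1-\eta)c_1+(1+\eta)c_2=1-\eta k.$$
By (3), $V_{\rm ad}\le h(k)+\frac5{36}\omega^3$.

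*Positive tilt: the lower bound.* By Lemma 4 it suffices to check (4). Put $p=1+\lambda s_1$ and $q=1+\lambda r$, so that $\lambda\mu_1^2=P_1+P_2-p-q$. Apply the identity in (8) to the first coordinate and the inequality to the others:
$$H_Y\ge\log(pq)+\frac{\lambda\mu_1^2}p=\log(P_1P_2)+\psi(P_1/p)+\psi(P_2/p)-\psi(q/p).$$
Here $P_1/p=1/(1-v)$, and $\psi\ge0$. If $r=c_2$, the last two terms cancel and (4) follows.

If $s_1=Kr$, then $s_1\le c_1$ and (13) give
$$0\le1-\frac qp=\Big(1-\frac1K\Big)\frac{\lambda s_1}{1+\lambda s_1}\le\frac{2\eta}{1+\eta}\cdot\frac{c_1}\omega\,v\le\frac{(1-\eta)(3+8\eta)}{5(1+\eta)}\,v\le\frac{5v}8.$$
The last step amounts to $64\eta^2-15\eta+1\ge0$, which holds because the discriminant is negative. Since $\psi$ decreases on $(0,1]$, we have $\psi(q/p)\le\psi(1-5v/8)$, and (4) follows again. □

### B.6 Proof of Theorem 7 and Corollary 8

*Proof of Theorem 7.* Fix $\epsilon>0$. For $S\in\mathcal S+\epsilon I$, put $C=S+X_0X_0^\top$, let $u$ be a top eigenvector of $C$, and set
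$$k=\Big(\frac{2\lambda_{\max}(C)}{\operatorname{tr}C}-1\Big)_+,\qquad\eta=\frac{3k}8.$$
The resulting matrix $A$ is continuous in $S$, because the top eigenvalue is simple whenever $k>0$.

By Hartman–Stampacchia, some $S$ maximizes $S'\mapsto\operatorname{tr}(AS')$ over $\mathcal S+\epsilon I$ for its own matrix $A$. Fix this $S$. Since $A\succ0$, we have $\operatorname{tr}(A\langle X\rangle_T)\le\operatorname{tr}(AS)$. Rescale so that $\operatorname{tr}C=1$, and let $Y$ be Gaussian with mean $X_0$ and covariance $S$. The rank-one update formulas turn (8) into
$$H_Y(\lambda)=\log\det(I+\lambda C)+\psi\Big(\frac1{1-v'}\Big),\qquad v'=\lambda X_0^\top(I+\lambda C)^{-1}X_0\in[0,1).$$

If $k=0$, then $A=I$ and $\mathbb E\|X_T\|^2\le1$. Each eigenvalue $c$ of $C$ is at most $1/2$, so concavity gives $\log(1+\lambda c)\ge2c\log(1+\lambda/2)$. Thus (4) holds with $\omega=0$.

If $k>0$, take $\omega=(u^\top X_0)^2\le c_1$. Then (2) holds with $b=\operatorname{tr}(AC)=1-\eta k$, so (3) applies. Moreover $\det(I+\lambda C)\ge P_1P_2$ and $v'\ge\lambda\omega/P_1$, so (4) holds.

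In both cases Lemma 4 gives $\mathbb E\|X_T\|\le\frac2{\sqrt\pi}\Phi(X_0,S)$. Undo the rescaling and let $\epsilon\to0$. □

*Proof of Corollary 8.* The set $\mathcal M$ is compact and convex. The map $M\mapsto S(M)$ is concave in the Loewner order, because matrix inversion is operator convex. Hence
$$\mathcal S=\{S':0\preceq S'\preceq RS(M)R^\top\text{ for some }M\in\mathcal M\}$$
is compact and convex. The number of queries is bounded, so Theorem 7 applies to $RX$, with $X$ held constant once the policy stops. Finally, $\Phi$ is nondecreasing in its covariance argument by Jensen's inequality. □

### B.7 Proof of Proposition 9

As $\sigma\to\infty$, $\Sigma$ tends to the projection $\Pi$ onto $\operatorname{span}(e_1,e_2)$. With the queries stacked in $C$,
$$\sigma^2S(M)=\Sigma C^\top(I+C\Sigma C^\top/\sigma^2)^{-1}C\Sigma\ \longrightarrow\ \Pi M\Pi,$$
uniformly over schedules.

*Fixed designs.* The limit is a planar covariance of trace at most $T$. Since $h\le1$, its value is at most $\sqrt{\pi T}/2$. The realizable design $M=(T/2)\Pi$ attains this.

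*Water-filling.* At $\eta=0$, equation (5) is solved by $\tau=1$ and $d=(T,0,\dots,0)$. The limiting value is $\sqrt T\,\mathbb E|g_1|=\sqrt{2T/\pi}$.

*The orthogonal policy.* Use the same innovations $\varepsilon^{(t)}$ for every $\sigma$. By (1), $\sigma v^{(t)}-m^{(t)}\to0$ uniformly, and $\sigma\mu^{(t)}$ stays bounded for each realization of the innovations. Since $m^{(t)}\perp\mu^{(t-1)}$,
$$\|\sigma\mu^{(t)}\|^2-\|\sigma\mu^{(t-1)}\|^2=\|\sigma v^{(t)}\|^2(\varepsilon^{(t)})^2+2\varepsilon^{(t)}(\sigma v^{(t)}-m^{(t)})^\top\sigma\mu^{(t-1)}\ \longrightarrow\ (\varepsilon^{(t)})^2.$$
Summing over $t$ and applying Fatou's lemma gives $\liminf\sigma V_{\rm ad}\ge\mathbb E\chi_T$.

*The guarantee for water-filling.* On any instance, Proposition 5 at $\eta=0$ and Jensen's inequality give $V_{\rm ad}\le\sqrt\Theta$. Equations (7) and (8) give $V_{\rm wf}\ge\sqrt{2\Theta/\pi}$. □
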